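# Which Losses Have Optimistic Rates?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srebro, Sridharan and Tewari showed that a smooth non-negative loss can be learned at the optimistic rate $\widetilde O(\mathcal R_n^2+\sqrt{L^*}\,\mathcal R_n)$, and that the absolute loss cannot. Here $\mathcal R_n$ is the worst-case Rademacher complexity of the class and $L^*$ is its best risk. We locate the boundary between these behaviors. For every convex loss we determine, up to universal constants, the minimax excess risk as a function of $\mathcal R_n$ and $L^*$. It is the value of a one-dimensional problem involving only the loss. As a consequence, a convex loss has optimistic rates if and only if it is self-bounding on average over pairs of labels whose derivatives cancel. This holds for the hinge loss, and for every convex Lipschitz loss with finitely many labels. Smoothness is nevertheless necessary in a weaker sense. For bounded losses that need not be convex, any guarantee $CL^*+\epsilon$ valid for all classes of a given complexity is matched, up to constants, logarithms and a confidence term, by minimizing a smooth surrogate and post-processing its predictions.

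## 1 Introduction

Let $\mathcal H$ be a class of real-valued predictors and $\phi(t,y)\ge0$ a loss. Write $L(h)=\mathbb E\,\phi(h(X),Y)$ and $L^*=\inf_{h\in\mathcal H}L(h)$. How closely can we approach $L^*$ from $n$ i.i.d. examples, given a bound on the Rademacher complexity $\mathcal R_n$ of $\mathcal H$? For a $D$-Lipschitz loss, empirical risk minimization (ERM) has excess risk [2]
$$O(D\,\mathcal R_n).\tag{1}$$
For an $H$-smooth loss, Srebro, Sridharan and Tewari [1] obtained the *optimistic rate*
$$\widetilde O\big(H\mathcal R_n^2+\sqrt{HL^*}\,\mathcal R_n\big).\tag{2}$$
They also proved that for the absolute loss with real labels no learner improves on (1), even when $L^*=0$. They conclude that optimistic rates for non-parametric classes require smoothness, and they list the hinge loss among the slow ones.

This leaves two gaps. First, a sufficient condition and one counterexample do not tell us which losses have optimistic rates. Second, (1) and (2) are only two of many possible rates. Neither applies to the logarithmic loss, for instance.

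We close both gaps for convex losses. Call a map $\sigma$ from predictions to predictions an *$\epsilon$-link* for $(\bar L,\rho)$ if
$$\phi(\sigma(g),y)\le\phi(t,y)+\epsilon\left(1+\frac{\phi(t,y)}{\bar L}+\frac{(t-g)^2}{\rho^2}\right)\qquad\text{for all }g,t,y.\tag{3}$$
One should think of $t$ as a good prediction and of $g$ as a corrupted copy of it. The link repairs $g$ without seeing the label. Let $\omega(\bar L,\rho)$ be the infimum of the $\epsilon>0$ for which an $\epsilon$-link exists. Our main result is that the minimax excess risk, for the hardest class with $\mathcal R_n\le\rho$ and distributions with $L^*\le\bar L$, is
$$\Theta\big(\omega(\bar L,\rho)\big).$$
The constants do not depend on the loss, and there are no logarithmic factors. The upper bound is attained by applying a link to bagged ERM (Section 2). The lower bound is the main technical step. It holds for all learners, and already for linear predictors of bounded Euclidean norm (Section 3).

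The formula yields an exact criterion. The proof of (2) rests on the self-bounding inequality $\phi'(t,y)^2\le4H\phi(t,y)$ [1, Lemma 2.1]. We show that optimistic rates are equivalent to
$$\mathbb E\,\phi'(t,Y)=0\quad\Longrightarrow\quad\mathbb E\,\phi'(t,Y)^2\le H\,\mathbb E\,\phi(t,Y)\tag{4}$$
for random labels $Y$ taking two values. Thus a steep slope at a small loss value does harm only when an opposing label prevents the learner from moving away from it. The hinge loss satisfies (4) with $H=1$. It is indeed slow for ERM, as asserted in [1], but it has optimistic rates for every class once we average ERMs and slightly inflate the result (Section 6).

Section 4 drops convexity and proves a converse to (2): every guarantee of the form $CL^*+\epsilon$ comes from a smooth surrogate loss. Section 5 shows that the rate $\omega$ is also attainable online.

## 2 Learning with a General Convex Loss

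Hypotheses and predictions take values in a compact interval $I\subseteq[-B,B]$. We assume throughout that the loss vanishes somewhere, say $\phi(t_\circ,y_\circ)=0$. A loss $\phi:I\times\mathcal Y\to[0,\infty]$ is *convex* if each $\phi(\cdot,y)$ is convex, continuous as a map into $[0,\infty]$, and finite on the interior of $I$. In (3) we have $g,t,\sigma(g)\in I$. We allow $\bar L=0$, with $0/0=0$ and $x/0=\infty$ for $x>0$. The letter $K$ denotes numerical constants, and we ignore questions of measurability.

As in [1], we use the worst-case Rademacher complexity
$$\mathcal R_n(\mathcal H)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{h\in\mathcal H}\frac1n\Big|\sum_{i=1}^n\xi_ih(x_i)\Big|,$$
where the $\xi_i$ are independent random signs. The quantity we study is
$$\mathcal E_n(\bar L,\rho)=\sup_{\mathcal H:\ \mathcal R_n(\mathcal H)\le\rho}\ \inf_{\hat h}\ \sup_{P:\ L^*\le\bar L}\ \big(\mathbb E\,L(\hat h)-L^*\big).$$
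The infimum is over all learners, which may be randomized and need not output a member of $\mathcal H$.

**Theorem 1.** *For every convex loss, every $\bar L\ge0$, every $n\ge1$ and every $\rho\ge4B/\sqrt n$,*
$$4\cdot10^{-8}\,\omega(\bar L,\rho)\ \le\ \mathcal E_n(\bar L,\rho)\ \le\ 34\,\omega(\bar L,\rho).$$
*The upper bound holds for all $\rho>0$. The lower bound holds for classes of linear predictors with $\|\mathbf x\|_2\le1$ and $\|\mathbf w\|_2\le\rho\sqrt n$.*

The condition on $\rho$ is mild, since every class has $\mathcal R_n\ge\sup_{h,x}|h(x)|/\sqrt{2n}$ by Khintchine's inequality.

Say that a convex loss is *$H$-balanced* if (4) holds for every two-valued $Y$ and every interior point $t$ at which both losses are differentiable.

**Theorem 2.** *Let $\phi$ be a convex loss and $H>0$.*

*(a) If $\phi$ is $H$-balanced, then for all $\bar L,\rho$ it has an $\epsilon$-link with $\epsilon=H\rho^2+\sqrt{H\bar L}\,\rho$. Hence $\mathcal E_n(\bar L,\rho)\le34\,(H\rho^2+\sqrt{H\bar L}\,\rho)$.*

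*(b) If $\mathcal E_n(\bar L,\rho)\le H\rho^2+\sqrt{H\bar L}\,\rho$ for all $n,\bar L,\rho$, then $\phi$ is $KH$-balanced.*

The link depends on $\bar L$. For bounded balanced losses this dependence can be removed, and the guarantee can be made to hold with high probability. We prove this in Appendix A.2.

**Corollary 3.** *Let $\phi\le b$ be convex and $H$-balanced, let $\mathcal R_n(\mathcal H)\le\rho$, and put $\zeta=H\rho^2+b\log(2/\delta)/n$. There is a learner, not depending on $L^*$, that with probability at least $1-\delta$ satisfies*
$$L(\hat h)\le L^*+K\big(\sqrt{L^*\zeta}+\zeta\big).$$

To prove the upper bound in Theorem 1, we need predictions $g$ that lie within root mean square distance $O(\rho)$ of predictions $t$ of risk at most $L^*$. Since $t$ appears only in the analysis, it may depend on the test label. Bagging supplies such a pair.

For a subset $A$ of the sample, let $h_A$ be an ERM on $A$, chosen by a rule that ignores the order of the examples. We take it in the pointwise closure of $\mathcal H$, which contains a minimizer and has the same complexity. The *bagged predictor* $\bar h$ is the average of $h_A$ over a uniformly random subset $A$.

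**Lemma 2.1.** *Fix $n+1$ examples $(x_i,y_i)$. Let $g_i$ be the value at $x_i$ of the bagged predictor trained on the other $n$. There are $t_1,\dots,t_{n+1}\in I$ with*
$$\sum_i\phi(t_i,y_i)\le\inf_{h\in\mathcal H}\sum_i\phi(h(x_i),y_i)\qquad\text{and}\qquad\sum_i(t_i-g_i)^2\le32\,n\,\mathcal R_n^2(\mathcal H).$$

*Proof.* Let $A=\{i:\xi_i=1\}$, so that $g_i=\mathbb E[h_A(x_i)\mid i\notin A]$. Put $t_i=\mathbb E[h_A(x_i)\mid i\in A]$. By convexity and the definition of $h_A$, every $h\in\mathcal H$ satisfies
$$\sum_i\phi(t_i,y_i)\le2\,\mathbb E\sum_{i\in A}\phi(h_A(x_i),y_i)\le2\,\mathbb E\sum_{i\in A}\phi(h(x_i),y_i)=\sum_i\phi(h(x_i),y_i).$$
Also $t_i-g_i=2\,\mathbb E[\xi_ih_A(x_i)]$. For every unit vector $w$, Lemma A.1 therefore gives
$$\sum_iw_i(t_i-g_i)\le2\,\mathbb E\sup_h\Big|\sum_i\xi_iw_ih(x_i)\Big|\le4\sqrt{2n}\,\mathcal R_n(\mathcal H).\qquad\square$$

**Proof of the upper bound in Theorem 1.** Let $\sigma$ be an $\epsilon$-link and output $\sigma\circ\bar h$. By exchangeability, its expected risk is $\mathbb E\frac1{n+1}\sum_i\phi(\sigma(g_i),y_i)$ for $n+1$ i.i.d. examples. Apply (3) to $(g_i,t_i,y_i)$. Lemma 2.1 bounds the result by $L^*+\epsilon(1+L^*/\bar L+32)\le L^*+34\epsilon$. $\square$

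For the remaining claims we need to know when links fail to exist. Averaging (3) gives one obstruction. For any $g\in I$ and any random pair $(T,Y)$ with $\mathbb E\,\phi(T,Y)\le\bar L$ and $\mathbb E(T-g)^2\le\rho^2$,
$$3\,\omega(\bar L,\rho)\ge\min_s\mathbb E\,\phi(s,Y)-\mathbb E\,\phi(T,Y).\tag{5}$$
Conversely, the absence of a link is always witnessed by two labels.

**Lemma 2.2.** *Suppose a convex loss has no $\epsilon$-link. Then there are $g\in I$, points $t_0<s<t_1$ in $I$, and labels $y_0,y_1$ such that the functions $\phi_j=\phi(\cdot,y_j)$ are differentiable at $s$ and*
$$\phi_j(s)-\phi_j(t_j)>\epsilon\left(1+\frac{\phi_j(t_j)}{\bar L}+\frac{(t_j-g)^2}{\rho^2}\right),\qquad j=0,1.\tag{6}$$
*In particular $\phi_0'(s)>0>\phi_1'(s)$.*

*Proof.* For fixed $g,t,y$, the values of $\sigma(g)$ allowed by (3) form a compact interval containing $t$. For some $g$ these intervals have no common point, so two of them are disjoint. Let the left one come from $(t_0,y_0)$ and the right one from $(t_1,y_1)$. Choose $s$ strictly between them, avoiding the countably many kinks of $\phi_0$ and $\phi_1$. $\square$

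**Proof of Theorem 2.** (a) Suppose there is no $\epsilon$-link, and apply Lemma 2.2. Let $(T,Y)$ take the values $(t_0,y_0)$ and $(t_1,y_1)$, with probabilities chosen so that $\mathbb E\,\phi'(s,Y)=0$. Put
$$\ell=\mathbb E\,\phi(T,Y),\qquad\Delta=\mathbb E\,\phi(s,Y)-\ell,\qquad v=\mathbb E(T-g)^2.$$
By convexity, Cauchy–Schwarz and (4),
$$\Delta\le\mathbb E[\phi'(s,Y)(s-T)]=\mathbb E[\phi'(s,Y)(g-T)]\le\sqrt{H(\ell+\Delta)v}.$$
Hence $\Delta\le Hv+\sqrt{H\ell v}$. Let $Q=1+\ell/\bar L+v/\rho^2$. Then $\ell\le Q\bar L$ and $v\le Q\rho^2$, while (6) gives $\Delta>\epsilon Q$. It follows that $\epsilon<H\rho^2+\sqrt{H\bar L}\,\rho$.

(b) The lower bound of Theorem 1, with $n$ large, gives $\omega(\bar L,\rho)\le K(H\rho^2+\sqrt{H\bar L}\,\rho)$ for all $\rho>0$. Let $\mathbb E\,\phi'(t,Y)=0$ and $V=\mathbb E\,\phi'(t,Y)^2>0$. Take
$$\bar L=\mathbb E\,\phi(t,Y),\qquad g=t,\qquad T=t-\rho\,\phi'(t,Y)/\sqrt V.$$
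The point $t$ minimizes $\mathbb E\,\phi(\cdot,Y)$, and $\mathbb E\,\phi(T,Y)=\bar L-\rho\sqrt V+o(\rho)$. For small $\rho$, (5) gives $3\omega(\bar L,\rho)\ge\rho\sqrt V-o(\rho)$. Letting $\rho\to0$ shows that $V\le KH\bar L$. $\square$

### 2.1 Related Results

**Moreau envelopes.** Minimizing the right side of (3) over $t$ produces a Moreau envelope of the loss. Zhou et al. [3] bound the test envelope by the training loss, for linear predictors with Gaussian features and multi-index labels. They derive Lipschitz and optimistic bounds from this single inequality; see also [4]. Lemma 2.1 is a distribution-free counterpart for one particular learner. What we add is the link, and the proof that with the best link the envelope gives the minimax rate for every convex loss.

**Optimal classification.** Bagging [5] is an optimal learner for realizable binary classification [6]. Mathiasen, Qian and Zhivotovskiy [7] recently obtained the optimistic rate for VC classes without logarithms. The proof of Lemma 2.1 adapts their half-sample argument [7, Lemma 2.1] to real values and weights. Corollary 3 uses the suffix averaging method of [8, 7].

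**General losses with finite classes.** Vovk [9] characterized, for general losses, the achievable bounds of the form $cL^*+c'\log|\mathcal H|$ in prediction with expert advice. Audibert [10] gave upper and lower bounds in the statistical setting. Our link plays the role of Vovk's substitution function, with squared distance in place of relative entropy. Expressing a minimax rate by a modulus is in the spirit of Donoho and Liu [11].

**Particular non-smooth losses.** For the hinge loss and kernel classes, a $1/n$ separable rate can be read off leave-one-out analyses of support vector machines [12, 13]. Small-loss bounds for stochastic gradient descent under Hölder smoothness appear in [14]. For the logarithmic loss, the $n^{-1/3}$ rate is known in sequential prediction, up to logarithms, for classes with entropy of order $\gamma^{-2}$ at scale $\gamma$ [15, 16]. We know of no earlier result that gives the scale-sensitive rate for every convex loss, or a condition that is both necessary and sufficient for optimistic rates.

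## 3 A Matching Lower Bound for Every Convex Loss

Table 1 lists $\omega$ for some common losses. The entries are computed in Section 6. We now show that no learner can do better than $\omega$.

| Loss | Labels | $\omega(\bar L,\rho)$ |
|---|---|---|
| $\lvert t-y\rvert^p$, $1\le p\le2$ | $[-1,1]$ | $\rho^p+\bar L^{1-1/p}\rho$ |
| $\lvert t-y\rvert$ | grid of spacing $c\ge\rho$ | $\min\{\rho,\ \rho^2/c+\rho\sqrt{\bar L/c}\}$ |
| hinge | $\{\pm1\}$ | $\rho^2+\sqrt{\bar L}\,\rho$ |
| logarithmic, $\bar L=0$ | $\{0,1\}$ | $\rho^2\log(1/\rho)$ |
| logarithmic, $\bar L=1$ | $\{0,1\}$ | $\rho^{2/3}$ |

*Table 1: Rates up to universal constants, for $\rho\le1/2$ and $\bar L\le1$. Here $I=[-1,1]$, except that $I=[0,1]$ for the logarithmic loss.*

The lower bound for the absolute loss in [1] gives each of $2n$ points a deterministic label and charges the learner for the unseen half. For a general loss this fails, because the learner may beat the comparator on the points it has seen. With the hinge loss and a comparator predicting $\pm\rho$, the learner loses $\rho$ on an unseen point and gains almost $1$ on a seen one. We will add label noise until the comparator is Bayes optimal. The difficulty is to do this for an arbitrary convex loss while losing only constant factors.

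Fix two labels with losses $\phi_0,\phi_1$. For $\mathbf a\in[0,\infty)^2$ write $\Phi_{\mathbf a}=a_0\phi_0+a_1\phi_1$, with $0\cdot\infty=0$. For a function $f$ on $I$ write $\tilde f=f-\min f$.

A *block* consists of $k\ge1$ ordinary points, with label masses $\mathbf a$ and comparator value $t_{\mathbf a}$, and one special point, with label masses $\mathbf b$ and comparator value $t_{\mathbf b}$. It has *cost* at most $M\ge1$ if
$$k\|\mathbf a\|_1+\|\mathbf b\|_1\le M,\qquad k\Phi_{\mathbf a}(t_{\mathbf a})+\Phi_{\mathbf b}(t_{\mathbf b})\le M\bar L,\qquad\|\sqrt{\mathbf a}-\sqrt{\mathbf b}\|_2^2\,(t_{\mathbf a}-t_{\mathbf b})^2\le M\rho^2,$$
where square roots are taken coordinatewise. Its *gap* is
$$\Gamma=\tfrac12\min\big(k\tilde\Phi_{\mathbf a}+\tilde\Phi_{\mathbf b}\big)-k\tilde\Phi_{\mathbf a}(t_{\mathbf a})-\tilde\Phi_{\mathbf b}(t_{\mathbf b}).$$
The last two terms vanish when the comparator values are Bayes optimal.

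**Lemma 3.1.** *If $\rho\ge4B/\sqrt n$ and there is a block of cost at most $M$ and gap $\Gamma>0$, then $\mathcal E_n(\bar L,\rho)\ge\Gamma/(64M)$.*

*Proof.* We use Assouad's method (see [17]). Let $\tau=|t_{\mathbf a}-t_{\mathbf b}|$, which is positive because $\Gamma>0$. Put $\theta=1/(64M)$ and $N=\lfloor n\rho^2/(4\tau^2)\rfloor$. Since $\tau\le2B$, we have $N\ge1$, and hence $N\ge n\rho^2/(8\tau^2)$.

The domain consists of a point $x_\circ$ and the pairs $(i,j)$ with $1\le i\le N$ and $0\le j\le k$. For $J\in\{0,\dots,k\}^N$, the distribution $P_J$ gives $(i,j)$ the label masses $\theta\mathbf b/N$ if $j=J_i$, and $\theta\mathbf a/N$ otherwise. The remaining mass goes to $(x_\circ,y_\circ)$. Let $h_J$ equal $t_{\mathbf b}$ at the special points, $t_{\mathbf a}$ at the ordinary points, and $t_\circ$ at $x_\circ$. Under $P_J$,
$$L^*\le L(h_J)=\theta\big(k\Phi_{\mathbf a}(t_{\mathbf a})+\Phi_{\mathbf b}(t_{\mathbf b})\big)\le\bar L.$$
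Represent $x_\circ$ by $(t_\circ/B,0)/\sqrt2$ and $(i,j)$ by $(t_{\mathbf a}/B,\mathbf e_{ij})/\sqrt2$. Then $h_J$ is linear with $\|\mathbf w\|_2^2=2B^2+2N\tau^2\le n\rho^2$. So the class $\{h_J\}$ has $\mathcal R_n\le\rho$.

If $J$ and $J'$ differ in one coordinate, then
$$\sum\big(\sqrt{P_J}-\sqrt{P_{J'}}\big)^2=\frac{2\theta}N\|\sqrt{\mathbf a}-\sqrt{\mathbf b}\|_2^2\le\frac{16\theta M}n=\frac1{4n}.$$
The two laws of the sample are therefore within total variation distance $1/2$.

Fix $i$ and all coordinates of $J$ except $J_i$. Write $\mathbb E_j$ for expectation when $J_i=j$, and $s_j$ for the learner's prediction at $(i,j)$. Averaged over $J_i$, the learner's risk on the $i$th block exceeds the Bayes risk by $\theta/N$ times
$$\frac1{k(k+1)}\sum_{j\ne j'}\Big(\mathbb E_j\tilde\Phi_{\mathbf b}(s_j)+k\,\mathbb E_{j'}\tilde\Phi_{\mathbf a}(s_j)\Big)\ge\frac12\min\big(k\tilde\Phi_{\mathbf a}+\tilde\Phi_{\mathbf b}\big).$$
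The inequality holds because the two laws share mass at least $1/2$. Summing over $i$ and comparing with $L(h_J)$ shows that the excess risk, averaged over $J$, is at least $\theta\Gamma$. $\square$

The next lemma is the key to the lower bound.

**Lemma 3.2.** *If a convex loss has no $\epsilon$-link, then there is a block of cost at most $2025$ and gap at least $\epsilon/160$.*

*Proof outline.* The full proof is in Appendix B. We start from the two labels of Lemma 2.2 and follow the Bayes prediction as their odds change.

1. If $\epsilon$ is much larger than $\bar L$, the learner has little to gain on seen points, and no noise is needed.
2. If a large change of odds is needed to move the Bayes prediction, we use two well separated odds.
3. Otherwise the losses are nearly linear on an interval, and a small change of odds may move the Bayes prediction very far. A stopping argument on the curvature of the Bayes risk finds two nearby odds for which the larger distance is offset by the greater difficulty of telling them apart.

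**Proof of the lower bound in Theorem 1.** Apply Lemmas 3.2 and 3.1 to any positive $\epsilon<\omega(\bar L,\rho)$, and note that $160\cdot64\cdot2025<2.5\cdot10^7$. $\square$

## 4 Non-Convex Losses and Smooth Surrogates

We now allow any bounded lower semicontinuous loss, and consider guarantees in which $L^*$ carries a constant factor. For smooth losses, (2) gives such a guarantee, namely $2L^*+\widetilde O(H\mathcal R_n^2)$. The following theorem shows that all such guarantees arise in this way.

**Theorem 4.** *Let $\phi:I\times\mathcal Y\to[0,b]$ be lower semicontinuous in its first argument. Let $C\ge1$, $\epsilon>0$ and $\rho\ge4B/\sqrt n$. Suppose every class with $\mathcal R_n\le\rho$ has a learner satisfying $\mathbb E\,L(\hat h)\le CL^*+\epsilon$ for all distributions. Then there are a randomized map $\sigma:I\to I$ and a $(512\epsilon/\rho^2)$-smooth loss $\psi:\mathbb R\times\mathcal Y\to[0,4Cb]$ such that*
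$$\mathbb E\,\phi(\sigma(t),y)-4\epsilon\ \le\ \psi(t,y)\ \le\ 4C\phi(t,y)\qquad\text{for all }t\in I,\ y\in\mathcal Y.$$

By [1, Theorem 1], the ERM for an $H$-smooth loss with values in $[0,b']$ has, with probability $1-\delta$, risk at most twice the optimum plus $O(H\mathcal R_n^2\log^3n+b'\log(1/\delta)/n)$. So for any class with $\mathcal R_n\le\rho$, the ERM $\hat h_\psi$ for $\psi$ satisfies
$$L(\sigma\circ\hat h_\psi)\le8CL^*+O\left(\epsilon\log^3n+\frac{Cb\log(1/\delta)}n\right)$$
with probability $1-\delta$. This recovers the assumed guarantee, whatever learner provided it, up to constants, logarithms and the confidence term.

*Proof.* Put $\lambda=128\epsilon/\rho^2$. We first show that for every $g\in I$ and every finitely supported pair $(T,Y)$, with $v=\mathbb E(T-g)^2$,
$$\min_s\mathbb E\,\phi(s,Y)\le4C\,\mathbb E\,\phi(T,Y)+\lambda v+4\epsilon.\tag{7}$$
Let $d=\min\{2n,\lceil n\rho^2/(16v)\rceil\}$ and draw independent copies $(T_j,Y_j)$ for $j\le d$. Give each example $(j,Y_j)$ mass $1/(2n)$, and put the rest on $(x_\circ,y_\circ)$. Let $\mathcal H$ contain all $h$ with $h(x_\circ)=t_\circ$ and $\sum_j(h(j)-g)^2\le3n\rho^2/8$. As in Lemma 3.1, this class is linear with $\|\mathbf w\|_2^2\le2B^2+3n\rho^2/4\le n\rho^2$.

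Let $G$ be the event that $j\mapsto T_j$ defines a member of $\mathcal H$. Let $G_j$ be the event that $j$ is absent from the sample and $\sum_{i\ne j}(T_i-g)^2\le n\rho^2/8$. These two conditions are independent and each has probability at least $1/2$, the second by Markov's inequality. Also $G_j\subseteq G$, because $(T_j-g)^2\le4B^2\le n\rho^2/4$. Given $G_j$, the label $Y_j$ has its original law and is independent of the sample. Hence
$$\frac d{8n}\min_s\mathbb E\,\phi(s,Y)\le\mathbb E\big[\mathbf 1_G\,L(\hat h)\big]\le\frac{Cd}{2n}\,\mathbb E\,\phi(T,Y)+\epsilon.$$
Since $8n/d\le4+128v/\rho^2$, this proves (7).

By (7) and the minimax theorem, for each $g$ and each finite set of pairs $(t,y)$ there is a distribution of $\sigma(g)$ satisfying
$$\mathbb E\,\phi(\sigma(g),y)\le4C\phi(t,y)+\lambda(t-g)^2+4\epsilon.$$
Each constraint defines a weakly closed set of distributions on $I$. By compactness, one distribution satisfies all of them.

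It remains to smooth the right side, for which we use the double envelope of Lasry and Lions [18]. Fix $y$ and define on $\mathbb R$
$$m(u)=\min\Big\{4Cb,\ \inf_{t\in I}\big[4C\phi(t,y)+\lambda(t-u)^2\big]\Big\},\qquad\psi(g,y)=\sup_u\big[m(u)-2\lambda(u-g)^2\big].$$
Then $0\le m\le\psi\le4Cb$. For $g\in I$ we have $\mathbb E\,\phi(\sigma(g),y)-4\epsilon\le m(g)$, and taking $t=g$ in the infimum gives $\psi(g,y)\le4C\phi(g,y)$.

The function $\psi(g,y)+2\lambda g^2$ is a supremum of affine functions, so it is convex. The function
$$\psi(g,y)-2\lambda g^2=\sup_u\big[(m(u)-\lambda u^2)-\lambda(u-2g)^2\big]$$
is concave, because the bracket is jointly concave in $(u,g)$. Thus $\psi$ is $4\lambda$-smooth. $\square$

## 5 Online Prediction

For linear predictors the rate $\omega$ can be attained on arbitrary sequences. Let $F\ge0$ be $1$-strongly convex on a closed convex set $\mathbf W$ with respect to a norm, and suppose the inputs have dual norm at most $1$. We run mirror descent on a Moreau envelope of the loss, a variant of implicit updates [19]. In round $i$, compute
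$$\mathbf w_i=\arg\min_{\mathbf w\in\mathbf W}\Big\{F(\mathbf w)+\eta\sum_{j<i}u_j\langle\mathbf w,\mathbf x_j\rangle\Big\},\qquad g_i=\langle\mathbf w_i,\mathbf x_i\rangle,$$
and predict $s_i=\sigma(\Pi_Ig_i)$, where $\Pi_I$ is the projection onto $I$. After seeing $y_i$, set
$$t_i=\arg\min_{t\in I}\Big\{\phi(t,y_i)+\frac{(t-g_i)^2}{2\eta}\Big\},\qquad u_i=\frac{g_i-t_i}\eta.$$

**Theorem 5.** *Let $\phi$ be convex, let $\sigma$ be an $\epsilon$-link for $(\bar L,\rho)$ with $\bar L>0$, and let $\eta=\frac{\rho^2}{2\epsilon}(1+\epsilon/\bar L)$. For every sequence, and every $\mathbf w^*\in\mathbf W$ with $F(\mathbf w^*)\le n\rho^2/2$ whose predictions $t_i^*=\langle\mathbf w^*,\mathbf x_i\rangle$ lie in $I$,*
$$\frac1n\sum_i\phi(s_i,y_i)\le\Big(1+\frac\epsilon{\bar L}\Big)\frac1n\sum_i\phi(t_i^*,y_i)+2\epsilon.$$
*In particular, the average regret is at most $3\epsilon$ against any such $\mathbf w^*$ with average loss at most $\bar L$.*

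*Proof.* The number $u_i$ is a subgradient of $\phi(\cdot,y_i)$ at $t_i$ relative to $I$. Thus $\phi(t_i,y_i)-\phi(t_i^*,y_i)\le u_i(g_i-t_i^*)-\eta u_i^2$. The standard regret bound for linear losses [20] is
$$\sum_iu_i(g_i-t_i^*)\le\frac{F(\mathbf w^*)}\eta+\frac\eta2\sum_iu_i^2.$$
Together they give
$$\sum_i\Big[\phi(t_i,y_i)+\frac{(t_i-g_i)^2}{2\eta}\Big]\le\sum_i\phi(t_i^*,y_i)+\frac{n\rho^2}{2\eta}.$$
Since $|t_i-\Pi_Ig_i|\le|t_i-g_i|$, inequality (3) bounds $\phi(s_i,y_i)$ by $\epsilon$ plus $(1+\epsilon/\bar L)$ times the $i$th bracket. Summing over $i$ proves the claim. $\square$

In the Euclidean case with $\rho\ge4B/\sqrt n$, online-to-batch conversion and Theorem 1 show that any guarantee of this form needs $\epsilon\ge\omega(\bar L,\rho)/K$.

## 6 Implications

### 6.1 Losses with Finitely Many Labels

**Corollary 6.** *Every convex Lipschitz loss with finitely many labels has optimistic rates.*

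*Proof.* Let $D$ be the Lipschitz constant. By compactness there is $c>0$ such that $\phi(\cdot,y)+\phi(\cdot,y')\ge c$ for every pair of labels with no common minimizer. Two labels whose nonzero derivatives cancel form such a pair. Let $\pi\le1/2$ be the probability of the rarer one. Cancellation gives $\mathbb E|\phi'(t,Y)|\le2\pi D$, so $\mathbb E\,\phi'(t,Y)^2\le2\pi D^2$. Since $\mathbb E\,\phi(t,Y)\ge\pi c$, the loss is $(2D^2/c)$-balanced. $\square$

For the absolute loss with labels at least $c$ apart, cancelling slopes must have equal probabilities, which gives $H=2/c$. For the hinge loss $(1-yt)_+$ the same reasoning gives $H=1$.

The link for the hinge loss is explicit. Let $I\supseteq[-1,1]$ and $0<\alpha\le1$, and let $\sigma(g)$ be $(1+\alpha)g$ clipped to $[-1,1]$. Then
$$\phi(\sigma(g),y)\le(1+\alpha)\phi(t,y)+\big((1+\alpha)|t-g|-\alpha\big)_+\le(1+\alpha)\phi(t,y)+\frac{(t-g)^2}\alpha.$$
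By Lemma 2.1, every class satisfies
$$\mathbb E\,L(\sigma\circ\bar h)\le(1+\alpha)L^*+32\,\mathcal R_n^2/\alpha.$$

The link cannot be omitted. On a domain of $4n$ points, let $\mathcal H=\{1-\rho\mathbf 1_A:|A|=2n\}$ with $\rho\le1$, so that $\mathcal R_n\le\rho+n^{-1/2}$. Let every label be $+1$, and let $X$ be uniform on the complement of a random $A$. Then $L^*=0$. Given the sample, each point lies outside $A$ with probability at least $1/3$. Any output in the convex hull of $\mathcal H$ therefore has expected hinge risk at least $\rho/3$.

These bounds and (1) give the upper estimates in the second and third rows of Table 1. For the lower estimates, translate two adjacent labels to $0$ and $c$, and take $g=0$. Put
$$\pi=\tfrac12\min\{1,\max(\rho^2/c^2,\bar L/c)\}.$$
Let $(T,Y)=(\rho/\sqrt{2\pi},\,c)$ with probability $\pi$, and $(0,0)$ otherwise. Then $T\le c$, the conditions of (5) hold, and $3\omega\ge\rho\sqrt{\pi/2}$. The hinge loss on $[-1,1]$ is the case $c=2$.

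### 6.2 Between the Absolute and Squared Losses

Let $\phi(t,y)=|t-y|^p$ with $1\le p\le2$ and $\mathcal Y=I=[-1,1]$. Write $r=|t-y|$, $d=|t-g|$ and $Q=1+r^p/\bar L+d^2/\rho^2$. Then
$$|g-y|^p-r^p\le2r^{p-1}d+2d^p\le2Q\big(\bar L^{1-1/p}\rho+\rho^p\big).$$
So the identity is a link at the rate shown in Table 1. For the converse, take $r=\bar L^{1/p}/2$, $d=\rho/2$, $g=0$ and $(T,Y)=\pm(d,d+r)$ with a fair sign. Then (5) gives $3\omega\ge(r+d)^p-r^p\ge\max\{d^p,r^{p-1}d\}$. The cases $p=1$ and $p=2$ recover the two non-parametric lower bounds of [1, Section 3].

### 6.3 The Logarithmic Loss

Let $I=[0,1]$, $\phi(t,1)=-\log t$ and $\phi(t,0)=-\log(1-t)$. Put $\eta=\rho^{2/3}$ and $\sigma(g)=(g+\eta)/(1+2\eta)$. Considering $t-g\le\eta$ and $t-g>\eta$ separately gives
$$\log\frac t{\sigma(g)}\le2\eta+\frac{(t-g)^2}{\eta^2}.$$
By symmetry between the labels, $\sigma$ is a $2\rho^{2/3}$-link for every $\bar L$. Thus *every* class of conditional probabilities can be learned with excess log-loss $O(\mathcal R_n^{2/3})$, even if its values approach $0$ and $1$.

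When $\bar L=0$, only $t=y$ matters in (3). Predicting $1-\rho^2$ if $g\ge1/2$, and $\rho^2$ otherwise, is then an $8\rho^2\log(1/\rho)$-link.

Both rates are sharp. Taking $g=t=y=0$ in (3) forces $\sigma(0)\le\epsilon$. Taking $g=0$ and $y=1$ then gives
$$\log(t/\epsilon)\le\epsilon\big(1+\log(1/t)/\bar L+t^2/\rho^2\big).$$
The choice $t=1$ yields $\epsilon\ge\frac12\rho^2\log(1/\rho)$. When $\bar L=1$ and $\epsilon\le e^{-2}$, the choice $t=e^2\epsilon$ yields $e^4\epsilon^3\ge\rho^2$.

## 7 Discussion

Theorem 1 says that, in the worst case, learning a class of complexity $\rho$ with a convex loss is as hard as being told good predictions up to an adversarial $L_2$ error of $\rho$. It identifies the best guarantee that can be stated in terms of $\mathcal R_n$ and $L^*$. Particular classes, such as finite-dimensional ones, can be easier.

For non-convex losses we have characterized only guarantees with a constant factor on $L^*$, and only up to logarithms. The formula of Theorem 1 does not extend to them. For $\phi(t,y)=\mathbf 1\{t\ne y\}$ with $y=\pm1$, the sign function is a $\rho^2$-link. Yet VC classes have excess risk of order $\sqrt{L^*}\rho$ when $\rho^2\ll L^*\le1/4$ [21]. We leave open the exact rate for non-convex losses. We also leave open whether Theorem 1 can always be attained without knowing $\bar L$.

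## Appendix A: Auxiliary Bounds

### A.1 Weighted Rademacher Averages

This standard replication argument is where the worst-case form of the complexity is needed.

**Lemma A.1.** *For any $x_1,\dots,x_{n+1}$ and any unit vector $w\in\mathbb R^{n+1}$,*
$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_i\xi_iw_ih(x_i)\Big|\le2\sqrt{2n}\,\mathcal R_n(\mathcal H).$$

*Proof.* Repeat $x_i$ exactly $m_i=\lceil nw_i^2\rceil$ times. This gives at most $2n$ points. Let $S_i$ be a sum of $m_i$ independent signs. Padding the sample and splitting it in two shows that $\mathbb E\sup_h|\sum_iS_ih(x_i)|\le2n\mathcal R_n$.

The variable $S_i$ has the law of $\xi_i|S_i|$, and Khintchine's inequality gives $\mathbb E|S_i|\ge\sqrt{m_i/2}\ge|w_i|\sqrt{n/2}$. By Jensen's inequality and the contraction principle, the expected supremum above is at least $\sqrt{n/2}\ \mathbb E\sup_h|\sum_i\xi_iw_ih(x_i)|$. $\square$

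### A.2 Proof of Corollary 3

We may assume $n\ge8$. Let $m=\lfloor n/8\rfloor$ and $\alpha\in(0,1]$. Theorem 2(a), with $\bar L=4H\rho^2/\alpha^2$, gives a link satisfying
$$\phi(\sigma(g),y)\le(1+\alpha)\phi(t,y)+\frac{3H}\alpha\big(\rho^2+(t-g)^2\big).$$
For $m<i\le2m$, let $\hat h_i$ be $\sigma\circ\bar h$ trained on the first $i-1$ examples, and let $\ell_i=\phi(\hat h_i(x_i),y_i)$. Let $\hat h^\alpha$ be the average of the $\hat h_i$.

We use the multiplicative Chernoff bound for an adapted sequence in $[0,b]$. Consider its sum and the sum of its conditional means. With probability $1-\delta$, each is at most $1+\alpha$ times the other, plus $Kb\log(2/\delta)/\alpha$. Fix $h\in\mathcal H$ with $L(h)\le L^*+\zeta$, and apply the bound three times.

1. Given the earlier examples, $\ell_i$ has mean $L(\hat h_i)$.
2. In reverse order, condition on the multiset of the first $i$ examples and on all later examples. The mean of $\ell_i$ is then a leave-one-out loss. Since $j\mathcal R_j$ is non-decreasing in $j$, we have $\mathcal R_{i-1}\le16\rho$. By Lemma 2.1 the mean is at most $(1+\alpha)\hat L_i(h)+KH\rho^2/\alpha$, where $\hat L_i$ is the empirical risk on the first $i$ examples.
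3. The sum $\sum_{m<i\le2m}\hat L_i(h)$ is a weighted sum of independent losses of $h$. The weights lie in $[0,1]$ and add up to $m$.

Combining the three bounds and using convexity, with probability $1-3\delta$,
$$L(\hat h^\alpha)\le(1+K\alpha)L^*+K\zeta/\alpha.$$

First run this procedure with $\alpha=1$, obtaining $h_1$ with $L(h_1)\le K(L^*+\zeta)$. On $m$ fresh examples, estimate $L(h_1)+\zeta$ to within a constant factor by a number $\tilde L\ge\zeta$. Run the procedure again on fresh data with $\alpha=\sqrt{\zeta/\tilde L}$, obtaining $h_2$. If $L(h_1)>L^*$, then $\tilde L$ is within a constant factor of $L^*+\zeta$, and $h_2$ satisfies the claimed bound. Otherwise $h_1$ does.

Finally, select the better of the two on $m$ further examples. By Bernstein's inequality this costs at most $K(\sqrt{L^*\zeta}+\zeta)$. We have used $6m\le n$ examples, and rescaling $\delta$ by a constant completes the proof. $\square$

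## Appendix B: Proof of Lemma 3.2

Take the configuration of Lemma 2.2 and put
$$\gamma=t_1-t_0,\qquad\mu_j=\frac\epsilon{\phi_j(s)-\phi_j(t_j)},\qquad f_j=\mu_j\phi_j.$$
One of $|t_0-g|$ and $|t_1-g|$ is at least $\gamma/2$. So (6) gives
$$\mu_j\le1,\qquad f_j(t_j)\le\bar L,\qquad f_j(s)=f_j(t_j)+\epsilon,\qquad\min(\mu_0,\mu_1)\,\gamma^2\le4\rho^2.\tag{8}$$
These conditions are preserved if we reflect $I$ and exchange the labels.

**Case I: $\epsilon>8\bar L$.** Assume by symmetry that $\mu_1\le\mu_0$. Take an integer $k\ge\mu_0/\mu_1$ and
$$\mathbf a=(\mu_0/k,\,0),\qquad\mathbf b=(0,\,\mu_1),\qquad t_{\mathbf a}=t_0,\qquad t_{\mathbf b}=t_1.$$
Then $k\Phi_{\mathbf a}=f_0$, $\Phi_{\mathbf b}=f_1$ and $\|\sqrt{\mathbf a}-\sqrt{\mathbf b}\|_2^2\le2\mu_1$. By (8) the cost is at most $8$. We have $f_0\ge\epsilon$ to the right of $s$ and $f_1\ge\epsilon$ to the left of $s$. As the losses are non-negative,
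$$\Gamma\ge\tfrac12\min(f_0+f_1)-f_0(t_0)-f_1(t_1)\ge\epsilon/2-2\bar L\ge\epsilon/4.$$

**Preparation for the remaining cases.** From now on $\epsilon\le8\bar L$, so $f_j(s)\le9\bar L$. Assume by symmetry that $f_0'(s)\ge|f_1'(s)|$. Primes will denote right derivatives.

Choose $s=u_0<u_1<u_2<u_3<t_1$ with $f_1(u_i)=f_1(s)-i\epsilon/4$. On $[u_0,u_3]$ we have $f_0'>0>f_1'$, and the ratio $r(u)=f_0'(u)/|f_1'(u)|$ is finite, non-decreasing and at least $1$. Put $r_i=r(u_i)$ and $F_i=f_0/r_i+f_1$. On $[u_0,u_3]$,
$$F_i'(u)=\big(r(u)/r_i-1\big)\,|f_1'(u)|.$$
Hence $u_i$ minimizes the convex function $F_i$, and $\min F_i\le F_i(s)\le18\bar L$.

**Case II: $r_1\ge2r_0$ and $r_3\ge2r_2$.** On $[u_1,u_2]$ we have $F_0'\ge|f_1'|$ and $-F_3'\ge|f_1'|/2$. For $t\in I$, let $\bar t$ be its projection onto $[u_1,u_2]$. Then
$$\tilde F_0(t)\ge f_1(u_1)-f_1(\bar t),\qquad\tilde F_3(t)\ge\tfrac12\big(f_1(\bar t)-f_1(u_2)\big).$$
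Thus $\frac12\tilde F_0+\tilde F_3\ge\epsilon/8$ everywhere.

Let $\kappa=r_3/r_0$ if $\mu_1\le\mu_0$, and $\kappa=1$ otherwise. Take $k=\lfloor\kappa\rfloor$ and
$$\mathbf a=\kappa^{-1}(\mu_0/r_0,\ \mu_1),\qquad\mathbf b=(\mu_0/r_3,\ \mu_1),\qquad t_{\mathbf a}=u_0,\qquad t_{\mathbf b}=u_3.$$
The choice of $\kappa$ makes $\mathbf a$ and $\mathbf b$ agree in the coordinate of the larger $\mu_j$. Hence $\|\sqrt{\mathbf a}-\sqrt{\mathbf b}\|_2^2\le\min(\mu_0,\mu_1)$. Moreover $\Phi_{\mathbf b}=F_3$ and $k\Phi_{\mathbf a}=(k/\kappa)F_0$, with $k/\kappa\in[\frac12,1]$. Both comparator values are Bayes optimal, and they are at most $\gamma$ apart. The cost is at most $36$ and the gap is at least $\epsilon/16$.

**Case III: $r_{i+1}<2r_i$ for $i=0$ or $i=2$.** Replace $\mu_0$ by $\mu_0/r_i$ and rescale $f_0$ accordingly. This preserves the bounds $\mu_j\le1$, $f_j(s)\le9\bar L$ and $\min(\mu_0,\mu_1)\gamma^2\le4\rho^2$. Now $u_i$ minimizes $f_0+f_1$, and $u_{i+1}$ minimizes $f_0+rf_1$ for some $r\in[1,2]$. Also
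$$D:=f_0'(u_i)=-f_1'(u_i)\ge\frac\epsilon{4\gamma}.$$

*The curvature of the Bayes risk.* The function $\Lambda(r)=\min(f_0+rf_1)$ is finite and concave on $(0,\infty)$. So $\nu=-\Lambda''$ is a locally finite measure. If $t$ minimizes $f_0+rf_1$, then $f_1(t)$ is a supergradient of $\Lambda$ at $r$. Consequently, minimizers $t$ and $t'$ for parameters $r\le r'$ satisfy
$$|f_1(t)-f_1(t')|\le\nu([r,r']).\tag{9}$$
Applied to $u_i$ and $u_{i+1}$, this gives $\nu([1,2])\ge\epsilon/4$.

*Choosing the odds.* Call a closed interval $U$ *heavy* if $|U|\,\nu(U)\ge\epsilon/4$. Let $U^+$ be the concentric closed interval of length $\frac32|U|$. Start from the heavy interval $U=[1,2]$. Whenever one of the three closed thirds of $U^+$ is heavy, replace $U$ by that third.

The length halves at each step, so every $U^+$ encountered lies in $[\frac12,\frac52]$. Since $\nu$ is finite there, the process stops. It ends at a heavy interval $U$, of length $\beta$ say, such that no third of $U^+=[p,q]$ is heavy. Therefore
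$$q-p=\tfrac32\beta,\qquad\nu([p,q])\le\frac{3\epsilon}{2\beta}.\tag{10}$$
Let $G_p=f_0+pf_1$ and $G_q=f_0+qf_1$. Because $U$ is heavy,
$$\min(\tilde G_p+\tilde G_q)=2\Lambda\Big(\frac{p+q}2\Big)-\Lambda(p)-\Lambda(q)=\int_{[p,q]}\min(r-p,\,q-r)\,\nu(dr)\ge\frac\beta4\,\nu(U)\ge\frac\epsilon{16}.\tag{11}$$

*The distance between the Bayes predictions.* Let $t_{\mathbf a}$ minimize $G_p$ and $t_{\mathbf b}$ minimize $G_q$. We claim that $f_1'(x)\le-2D/5$ at every interior point $x<\max(t_{\mathbf a},t_{\mathbf b})$. For $x\le u_i$, convexity gives $f_1'(x)\le-D$. For $x>u_i$, we have $f_0'(x)\ge D$. Since $x$ lies to the left of a minimizer, we also have $f_0'(x)+rf_1'(x)\le0$ for $r=p$ or $r=q$. As $r\le\frac52$, the claim follows. By (9) and (10),
$$|t_{\mathbf a}-t_{\mathbf b}|\le\frac5{2D}\cdot\frac{3\epsilon}{2\beta}\le\frac{15\gamma}\beta.\tag{12}$$

*The block.* Take $k=1$, $\mathbf a=c_p(\mu_0,\,p\mu_1)$ and $\mathbf b=c_q(\mu_0,\,q\mu_1)$. Here $c_p=c_q=1$ if $\mu_1\le\mu_0$. Otherwise $c_p=1/(2p)$ and $c_q=1/(2q)$. In either case $c_p,c_q\in[\frac15,1]$, and the two vectors agree in the coordinate of the larger $\mu_j$. Since $p,q\ge\frac12$,
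$$\|\sqrt{\mathbf a}-\sqrt{\mathbf b}\|_2^2\le2\min(\mu_0,\mu_1)\,(\sqrt q-\sqrt p)^2\le\tfrac94\,\beta^2\min(\mu_0,\mu_1).$$
When we multiply by the square of (12), the factors of $\beta$ cancel, leaving at most $\frac94\cdot225\cdot4\rho^2=2025\rho^2$. The total mass is at most $7$, and the comparator's loss is at most $G_p(s)+G_q(s)\le63\bar L$. So the cost is at most $2025$. Both comparator values are Bayes optimal, and (11) gives
$$\Gamma\ge\frac12\cdot\frac15\cdot\frac\epsilon{16}=\frac\epsilon{160}.\qquad\square$$
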